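# Energy complexity of linear in-memory computing under thermal noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—Crosspoint resistive memory circuits have been compared favorably with digital and quantum linear solvers, on the basis of noiseless models. We determine the cost of overcoming the thermal noise of the memory, counting only the energy dissipated in the memory devices. For any matrix-valued function of a finite set of memory contents, the least signal energy with which a linear circuit reaches error $\epsilon$ is $(2k_BT\gamma^2+o(1))/\epsilon^2$ as $\epsilon\to0$, where $\gamma$ is the value of an explicit semidefinite program. For a Boolean function of binary cells, $\gamma$ is exactly the quantum adversary bound, times a factor set by the on/off ratio. At a fixed ratio, the energy therefore scales as the square of the quantum query complexity. For positive-definite systems of size $N$, sparsity $s\ge2$ and condition number $\kappa\ge8$, stored entry by entry, the optimal signal energy at small $\epsilon$ is $\Theta(k_BTNs\kappa^2/\epsilon^2)$. The lower bound extends to nonlinear clocked circuits if each read is charged an additional $2k_BT$. Finally, under any encoding of a dense matrix, a clocked linear solver with small constant error and polynomially many reads dissipates $\Omega(k_BTN^2/\log N)$.

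## I. INTRODUCTION

A crosspoint array in the feedback path of operational amplifiers solves the linear system $Ax=b$ by relaxing to its steady state [1]. Sun *et al.* [2] showed that the relaxation time is controlled by a minimal eigenvalue and has no direct dependence on the size $N$. They concluded that, for sparse positive-definite (PD) systems, the circuit scales better than both the conjugate gradient method and the quantum algorithm of [3]. That analysis concerns one circuit and assumes noiseless devices. Every resistor, however, produces thermal noise [4], which must be overcome by spending energy, or by spending time when power is limited. To compare computing paradigms, one needs this cost for the *best possible* circuit.

Noise-limited energies have been estimated for particular analog and in-memory architectures [5]–[7]. Related tradeoffs are known for thermodynamic computing with Langevin dynamics [8], [9], and lower bounds are known for the number of exact matrix-vector products needed to solve $Ax=b$ [10]. To our knowledge, no earlier result gives the optimal energy of a general task over all circuit topologies.

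Here we show that, for linear circuits, this optimum has an exact high-accuracy formula (Theorem 1). For linear systems stored entry by entry, we find the optimal energy up to a constant, and show that the circuit of [2] attains it when its output is averaged (Theorem 2). For Boolean functions, the formula is the square of the adversary bound that characterizes quantum query complexity [11]–[13] (Theorem 3). We also give lower bounds for clocked linear circuits in terms of digital resources, one of which holds for every encoding of the matrix (Theorem 4).

The closest precedents are quantum. Lin and Lin [14] proved that querying an absorbing "bomb" oracle costs the square of the quantum query complexity, up to constants. Belovs and Yolcu [15] proved that the adversary bound equals the least total squared amplitude that a quantum algorithm must send through its oracle. Our circuits are classical, dissipative and allowed arbitrary gain. On the circuit side, we use the classical large-change sensitivity identity of network theory [16]. A link between noise and local sensitivity is also known for digital filters [17].

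## II. NOISY RESISTIVE MEMORY DEVICE AND CIRCUIT

A device of conductance $g$ obeys

$$i(t)=g\,v(t)+\nu(t),\qquad \mathbb E\,\nu(t)\nu(t')=\theta g\,\delta(t-t'),\qquad \theta=2k_BT, \tag{1}$$

where the Gaussian noises $\nu$ of different devices are independent.

The memory holds a datum $z\in Z$ in $M$ cells, and cell $j$ has conductance $g_j(z)\ge0$. We call the map $z\mapsto g(z)$ the *encoding*. A circuit contains any finite number of devices, each a copy of one cell. Everything else is the *periphery*, which is independent of $z$, noiseless and free of energy cost.

The circuit receives $b\in\mathbb R^N$, runs for a time $\tau$, and returns an estimate $y\in\mathbb R^m$ of $F(z)b$. For a linear system, $z=A$ and $F(z)=A^{-1}$. The *error* is $(\mathbb E\|y-F(z)b\|^2)^{1/2}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

*Linear circuits.* Let $v$ and $i$ be the vectors of device voltages and currents, as square-integrable functions on $[0,\tau]$. Let $G_z$ be the diagonal matrix of device conductances. A linear periphery is any fixed set of homogeneous linear relations among $b,y,v,i$. This includes amplifiers, reactive elements, transformers, timed switches and arbitrary feedback.

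We require only that the circuit be well posed. That is, for every $z$, $b$ and square-integrable $\nu$, these relations and $i=G_zv+\nu$ have a unique solution, which depends continuously on $(b,\nu)$. We can then define linear operators by

$$y=\tilde F(z)b+K_z\nu,\qquad S_z=K_zG_z^{1/2},\qquad V_zb=G_z^{1/2}\,v\big|_{\nu=0}. \tag{2}$$

The *signal energy* $E_{sig}$ is the Joule heat produced by the mean voltages. Under the noise of Eq. (1),

$$\mathbb E\|y-F(z)b\|^2=\|(\tilde F(z)-F(z))b\|^2+\theta\|S_z\|_F^2,\qquad E_{sig}=\|V_zb\|^2 . \tag{3}$$

*Clocked circuits.* A clocked circuit makes a sequence of $R$ reads. Read $r$ applies a constant voltage to one device, of conductance $g_r$, and collects the charge. Multiplying the voltage and dividing the charge by the square root of the pulse length gives an amplitude $u_r$ and a result

$$q_r=g_ru_r+\sqrt{\theta g_r}\,\xi_r, \tag{4}$$

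with independent standard normal $\xi_r$. A parallel operation on an array counts as one read per device. The *total energy* is $E_{tot}=\sum_r\mathbb E\,g_ru_r^2$.

In a general clocked circuit, the choice of device, the amplitude and the output are arbitrary, possibly randomized, functions of $b$ and the earlier results. This covers hybrid analog-digital solvers such as [18].

In a *clocked linear* circuit, the order of the devices is fixed and these functions are fixed linear maps. Such a circuit is linear in the above sense. Its total energy is $E_{sig}$ plus the *noise energy* $\sum_rg_r\operatorname{Var}u_r$, which does not depend on $b$.

## III. ENERGY COMPLEXITY OF IN-MEMORY COMPUTING

### A. Energy Analysis of Linear Circuits

Consider the noiseless solution of a linear circuit storing $z$. Its currents are $G_zv=G_wv+(G_z-G_w)v$. It is therefore also a solution of the circuit storing another datum $w$, with $\nu=(G_z-G_w)v$. Uniqueness gives $\tilde F(z)b=\tilde F(w)b+K_w(G_z-G_w)v$. Grouping the devices by cell, we obtain

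$$\tilde F(z)-\tilde F(w)=\sum_j\Delta_j(z,w)\,S_{w,j}V_{z,j},\qquad \Delta_j(z,w)=\frac{g_j(z)-g_j(w)}{\sqrt{g_j(z)g_j(w)}} . \tag{5}$$

Here $S_{w,j}$ and $V_{z,j}$ are the blocks belonging to the copies of cell $j$. Eq. (5) holds whenever $z$ and $w$ have the same cells of zero conductance, which are omitted from the sum.

For the rest of this subsection, let $Z$ be finite and let the encoding be injective, with positive conductances. Eq. (5) suggests the definition

$$\gamma(F)=\min\ \Big(\max_z\|S_z\|_F\Big)\Big(\max_z\|V_z\|\Big). \tag{6}$$

The minimum runs over all real Hilbert spaces $\mathcal H_j$ and all operators $V_z:\mathbb R^N\to\bigoplus_j\mathcal H_j$ and $S_z:\bigoplus_j\mathcal H_j\to\mathbb R^m$ such that

$$F(z)-F(w)=\sum_j\Delta_j(z,w)\,S_{w,j}V_{z,j}\qquad\text{for all }z,w\in Z. \tag{7}$$

These operators need not come from a circuit. They involve only finitely many vectors, namely the columns of $V_{z,j}$ and the rows of $S_{z,j}$, so each $\mathcal H_j$ may be taken finite-dimensional.

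After rescaling $S$ and $V$ in opposite directions, Eq. (6) amounts to minimizing $t$ subject to Eq. (7), $\|S_z\|_F^2\le t$ and $V_z^TV_z\preceq tI$. This is a semidefinite program in the Gram matrices of those vectors. We show below that it is feasible, so the minimum is attained by compactness. Taking direct sums of solutions shows that $\gamma$ is a seminorm.

Let $\gamma_\epsilon(F)$ be the infimum of $\gamma(\tilde F)$ over all $\tilde F$ with $\max_z\|\tilde F(z)-F(z)\|\le\epsilon$. Suppose a linear circuit has error at most $\epsilon$ and signal energy at most $E$, for all $z$ and all $\|b\|\le1$. Eq. (3) gives $\|\tilde F(z)-F(z)\|\le\epsilon$, $\theta\|S_z\|_F^2\le\epsilon^2$ and $\|V_z\|^2\le E$. Eq. (5) then yields

$$E\ge\theta\,\gamma_\epsilon(F)^2/\epsilon^2 . \tag{8}$$

For the converse, we must turn an abstract solution of Eq. (7) into a circuit. We first build a wasteful *multiplier* for an arbitrary function $h:Z\to\mathbb R$.

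The points $g(z)$ are distinct and finitely many, so $h$ is a polynomial in the conductances. To multiply a signal $u$ by a monomial, we read the corresponding cells in turn. The first amplitude is $au$, where $a>0$ is the *gain*, and each result serves as the next amplitude. Combining the monomials and dividing by $a$ gives

$$h(z)\,u+\zeta/a, \tag{9}$$

where $\zeta$ is fresh zero-mean noise of variance $O(1)$. Each amplitude used is a bounded multiple of $au$ plus fresh noise of bounded variance. The multiplier thus has signal energy $O(a^2(\mathbb Eu)^2)$ and noise energy $O(a^2\operatorname{Var}u+1)$.

Multipliers can produce any mean output $F(z)b$, so Eq. (5) shows that the program is always feasible. A finite seminorm on a finite-dimensional space is Lipschitz, hence $\gamma_\epsilon(F)\ge\gamma(F)-O(\epsilon)$.

A multiplier costs little signal energy if its gain is low, and none if its input has zero mean. The optimal circuit uses multipliers only in these two ways. Fix an optimal solution of Eq. (7), and put $\alpha=\max_z\|V_z\|$ and $\beta=\max_z\|S_z\|_F$. The circuit has parameters $a>0$ and $0<\lambda\le1$. The implied constants below depend only on $F$, the encoding and $\theta$.

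*Stage 1 (coarse preparation).* Multipliers of gain $\lambda a$ applied to $b$ produce vectors $\hat v_j$ with mean $V_{z,j}b/\sqrt{g_j(z)}$ and variance $O((\lambda a)^{-2})$. The signal energy is $O(\lambda^2a^2)$ and the noise energy is $O(1)$.

*Stage 2 (precise read).* For each coordinate of $a\hat v_j$, we read cell $j$ with that amplitude. Dividing the results by $a$ gives

$$\hat q_j=g_j(z)\hat v_j+\sqrt{\theta g_j(z)}\,\xi_j/a,$$

where $\xi_j$ is a standard normal vector. The signal energy is $a^2\|V_zb\|^2\le a^2\alpha^2$ and the noise energy is $O(\lambda^{-2})$.

*Stage 3 (correction).* For every $w\in Z$, the periphery forms the fixed linear combination

$$\ell_w=F(w)b+\sum_jS_{w,j}\,\frac{\hat q_j-g_j(w)\hat v_j}{\sqrt{g_j(w)}} . \tag{10}$$

By Eq. (7), every $\ell_w$ has the correct mean:

$$\mathbb E\,\ell_w=F(w)b+\sum_j\Delta_j(z,w)S_{w,j}V_{z,j}b=F(z)b .$$

For the stored datum $w=z$, the large noise of Stage 1 cancels exactly:

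$$\ell_z=F(z)b+\sqrt\theta\,S_z\xi/a. \tag{11}$$

The periphery does not know $z$, so the memory must select $\ell_z$. Fix any $w_0\in Z$, and use multipliers of gain $a/\lambda$ for the indicator functions $\mathbf 1[z=w]$ to form

$$y=\ell_{w_0}+\sum_w\mathbf 1[z=w]\,(\ell_w-\ell_{w_0})+\frac{\lambda}{a}\zeta=\ell_z+\frac{\lambda}{a}\zeta. \tag{12}$$

The inputs $\ell_w-\ell_{w_0}$ have zero mean and variance $O((\lambda a)^{-2})$. This stage therefore has no signal energy, and its noise energy is $O(\lambda^{-4})$.

Altogether, for some constant $C>0$, the squared error is at most $(\theta\beta^2+C\lambda^2)/a^2$ and the signal energy is at most $a^2(\alpha^2+C\lambda^2)$. Choosing $a$ so that the first quantity equals $\epsilon^2$ gives

$$E_{sig}\le\frac{\theta\gamma(F)^2+O(\lambda^2)}{\epsilon^2},\qquad E_{tot}\le E_{sig}+O(\lambda^{-4}). \tag{13}$$

We let $\lambda\to0$ for the signal energy, and take $\lambda=\epsilon^{1/3}$ for the total energy. Together with Eq. (8), this proves our main result.

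**Theorem 1.** *Let $Z$ be finite, and let the encoding be injective with positive conductances. Require error at most $\epsilon$ for all $z\in Z$ and $\|b\|\le1$. Let $E^*_{sig}(\epsilon)$ be the infimum of the worst-case signal energy over all linear circuits, and $E^*_{tot}(\epsilon)$ that of the worst-case total energy over all clocked linear circuits. Then $\theta\gamma_\epsilon(F)^2\le\epsilon^2E^*_{sig}(\epsilon)\le\theta\gamma(F)^2$ for every $\epsilon>0$, and*

$$\lim_{\epsilon\to0}\epsilon^2E^*_{sig}(\epsilon)=\lim_{\epsilon\to0}\epsilon^2E^*_{tot}(\epsilon)=2k_BT\,\gamma(F)^2. \tag{14}$$

Pulse lengths are arbitrary in this model. At a prescribed average memory power $P$, the optimal computing time is therefore $(2k_BT\gamma(F)^2+o(1))/(P\epsilon^2)$.

### B. Energy and Time Complexity of Solving Linear Systems

We now consider symmetric $N\times N$ matrices with eigenvalues in $[1/\kappa,1]$ and at most $s$ nonzero entries per row. The input is scaled so that $x^*=A^{-1}b$ satisfies $1/2\le\|x^*\|\le2$. A *solver* must have error at most $\epsilon$ on all such instances, and its energy is the worst case over them. We assume $2\le s\le N$, $\kappa\ge8$ and $\epsilon\le1/150$, and we write

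$$\Lambda=Ns\kappa^2/\epsilon^2 .$$

An encoding is *direct* if every cell has a conductance $\varphi(A_{ij})$ that depends on a single entry. The function $\varphi\ge0$ may differ from cell to cell, but must be affine on $[-1,0]$ and on $[0,1]$. This includes the mapping of [2], separate arrays for positive and negative parts, and differential pairs with an offset.

For $0<t\le1/2$, we have $\varphi(\pm t)=(1-t)\varphi(0)+t\varphi(\pm1)$. Hence either $\varphi(\pm t)$ vanishes identically on this interval, or it is positive and

$$\left|\frac{d\ln\varphi(\pm t)}{d\ln t}\right|\le1. \tag{15}$$

*A family of hard systems.* Let $d$ be the largest power of two not exceeding $\min(s-1,N/2)$, and let $n=d\lfloor N/(2d)\rfloor$. Then $d\ge s/4$ and $n\ge N/4$.

Let $H$ and $J$ be $n\times n$ block-diagonal matrices with $d\times d$ blocks. The blocks of $H$ are orthogonal Hadamard matrices, with entries $\pm d^{-1/2}$. The blocks of $J$ have all entries equal to $1/d$. Put $\rho=1-4/\kappa$ and $\eta=64\epsilon/\kappa$. For $\sigma\in\{\pm1\}^n$, define

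$$Q_\sigma=\rho H+\eta\operatorname{diag}(\sigma)J,\qquad A_\sigma=\frac12\begin{pmatrix}I&Q_\sigma\\Q_\sigma^T&I\end{pmatrix}\oplus I_{N-2n}. \tag{16}$$

Since $\|Q_\sigma\|\le\rho+\eta\le1-2/\kappa$, the spectrum of $A_\sigma$ lies in $[1/\kappa,1]$. Each row has at most $d+1\le s$ nonzero entries.

Let $A_0$ be the matrix obtained with $\eta=0$. Let $x_0$ have entries $n^{-1/2}$ in the second block and zero elsewhere, and fix $b=A_0x_0$. The matrix $X=A_0^{-1}(A_\sigma-A_0)$ has norm at most $(\kappa/2)(\eta/2)=16\epsilon\le1/9$. Thus $x^*=(I+X)^{-1}x_0$ has norm in $[1/2,2]$, and

$$\|x^*-(x_0-Xx_0)\|\le\frac{(16\epsilon)^2}{1-16\epsilon}\le2\epsilon .$$

The vector $(A_\sigma-A_0)x_0$ equals $\eta\sigma/(2\sqrt n)$ in the first block and vanishes elsewhere. The upper left block of $A_0^{-1}$ is $2I/(1-\rho^2)$. The first block of $x_0-Xx_0$ is therefore $-h\sigma$, where

$$h=\frac{16\epsilon}{(1+\rho)\sqrt n}\ge\frac{8\epsilon}{\sqrt n}.$$

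By the triangle inequality, the output of any solver satisfies

$$\mathbb E\sum_{i\le n}(y_i+h\sigma_i)^2\le9\epsilon^2\qquad\text{for every }\sigma. \tag{17}$$

Let $\sigma^i$ denote $\sigma$ with its $i$th sign reversed. This reversal changes only row $i$ of $Q_\sigma$ and its mirror image in $A_\sigma$. The sets $C_i$ of cells assigned to these entries are disjoint for different $i$.

The affected entries keep their signs. Their moduli are $\rho(1\pm\chi)/(2\sqrt d)\le1/2$, where $\chi=\eta/(\rho\sqrt d)\le128\epsilon/(\kappa\sqrt d)\le1/9$. By Eq. (15), each conductance changes by a factor of at most $(1+\chi)/(1-\chi)$, so

$$|\Delta_j(\sigma,\sigma^i)|\le\frac{2\chi}{\sqrt{1-\chi^2}}\le\delta:=\frac{384\,\epsilon}{\kappa\sqrt d},\qquad \frac n{\delta^2}\ge c_0\Lambda, \tag{18}$$

with $c_0=1536^{-2}$.

*Lower bound for linear circuits.* Let $\bar y(\sigma)$ be the mean output. Eq. (17) gives $-\sum_{i\le n}\sigma_i\bar y_i(\sigma)\ge hn-3\epsilon\sqrt n\ge5\epsilon\sqrt n$. We average over uniform $\sigma$, pair $\sigma$ with $\sigma^i$, and apply Eq. (5):

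$$\begin{aligned}
5\epsilon\sqrt n&\le\frac12\sum_i\mathbb E_\sigma\,|\bar y_i(\sigma)-\bar y_i(\sigma^i)|
\le\frac\delta2\sum_i\mathbb E_\sigma\,\|S_{\sigma^i,C_i}\|_F\,\|V_{\sigma,C_i}b\|\\
&\le\frac\delta2\big(\mathbb E_\sigma\|S_\sigma\|_F^2\big)^{1/2}\big(\mathbb E_\sigma\|V_\sigma b\|^2\big)^{1/2}
\le\frac{\delta\epsilon}{2}\sqrt{E_{sig}/\theta}.
\end{aligned} \tag{19}$$

The third inequality uses Cauchy–Schwarz, the uniformity of $\sigma^i$ and the disjointness of the $C_i$. It follows that $E_{sig}\ge\theta n/\delta^2\ge c_0\theta\Lambda$.

*Lower bound for general clocked circuits.* We use Assouad's method [19]. Estimate $\sigma_i$ by the sign of $-y_i$. By Eq. (17), the expected number of wrong signs is at most $9\epsilon^2/h^2\le n/4$.

Let $P_\sigma$ be the law of the complete record of the computation, and let $t_i$ be the average total variation distance between $P_\sigma$ and $P_{\sigma^i}$. For uniform $\sigma$, sign $i$ is wrong with probability at least $(1-t_i)/2$, so $\sum_it_i\ge n/2$. Pinsker's inequality and convexity give

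$$\sum_i\mathbb E_\sigma\operatorname{KL}(P_\sigma\|P_{\sigma^i})\ge2\sum_it_i^2\ge n/2. \tag{20}$$

Now consider one read of amplitude $u$ under two positive conductances $g$ and $g'$, and put $\Delta^2=(g-g')^2/(gg')$. Using $\ln x\ge1-1/x$, the divergence between the two results is

$$\frac{(g-g')^2u^2}{2\theta g'}+\frac12\left(\frac g{g'}-1-\ln\frac g{g'}\right)\le\frac{\Delta^2}{2}\left(\frac{gu^2}{\theta}+1\right). \tag{21}$$

Each read addresses at most one set $C_i$. By the chain rule, the left side of Eq. (20) is at most $(\delta^2/2)(E_{tot}/\theta+R)$. Hence $E_{tot}+\theta R\ge\theta n/\delta^2\ge c_0\theta\Lambda$.

*The feedback circuit.* Take the circuit of [2], with conductances $G_0|A_{ij}|$ and with negative entries placed in a second array driven through ideal inverters. As in [2], we neglect the finite DC gain. Put $D_i=\sum_j|A_{ij}|\le\sqrt s$ and $U=\operatorname{diag}(1/(1+D_i))$. The dynamics are

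$$\dot x=-\omega U\,(Ax-b+\nu/G_0),\qquad x(0)=0,$$

where $\omega$ is the gain-bandwidth product and the row noise $\nu_i$ has intensity $\theta G_0D_i$. Let $y$ be the average of $x$ over $[0,\tau]$. Integration gives

$$y-x^*=-A^{-1}\left[\frac1{G_0\tau}\int_0^\tau\nu\,dt+\frac{U^{-1}x(\tau)}{\omega\tau}\right]. \tag{22}$$

Fix $G_0\tau=2\theta\sqrt sN\kappa^2/\epsilon^2$, so that the first term contributes a mean square of at most $\epsilon^2/2$. Now let $\tau\to\infty$. The matrix $UA$ is similar to the PD matrix $U^{1/2}AU^{1/2}$, so the dynamics are exponentially stable, uniformly over the instances. Thus $\mathbb E\|x(\tau)\|^2=O(1+1/G_0)=O(\tau)$, and the second term vanishes in mean square. The signal energy tends to

$$G_0\tau\sum_{i,j}|A_{ij}|(x_j^*)^2\le4\sqrt s\,G_0\tau=8\theta\Lambda .$$

*A clocked circuit.* We use an averaged iteration, as in [20]. With $G_0=1$, reading the same arrays at gain $a$ implements $x_{k+1}=x_k-(Ax_k-b+\nu_k)$, started from zero. The noises are independent, with $\mathbb E\|\nu_k\|^2\le\psi:=\theta\sqrt sN/a^2$.

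Take $K=\lceil6\kappa/\epsilon\rceil$ steps, and choose $a$ so that $\psi=\epsilon^2K/(4\kappa^2)$. Since $0\preceq I-A\preceq(1-1/\kappa)I$, we have $\mathbb E\|x_k\|^2\le4+\psi\kappa\le5$. The average $y$ of the first $K$ iterates satisfies

$$y-x^*=-\frac1KA^{-1}\Big(x_K+\sum_{k<K}\nu_k\Big).$$

Its error is at most $\sqrt5\kappa/K+\kappa\sqrt{\psi/K}\le\epsilon$, and the total energy is at most $5Ka^2\sqrt s=20\theta\Lambda$. We have proved the following.

**Theorem 2.** *For the PD systems above, let $2\le s\le N$, $\kappa\ge8$, $\epsilon\le1/150$ and $\Lambda=Ns\kappa^2/\epsilon^2$.*

*(a) Every linear solver with a direct encoding has $E_{sig}\ge c_0\theta\Lambda$.*

*(b) Every clocked solver with a direct encoding, linear or not, has $E_{tot}+\theta R\ge c_0\theta\Lambda$.*

*(c) The idealized feedback circuit with a sufficiently long averaged output achieves $E_{sig}\le9\theta\Lambda$. A clocked linear circuit achieves $E_{tot}\le20\theta\Lambda$ with $\lceil6\kappa/\epsilon\rceil$ reads of each cell.*

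Suppose that $O(Ns)$ devices conduct, each with average signal power at most $p$. Part (a) then gives the worst-case computing time

$$\tau=\Omega\!\left(\frac{k_BT}{p}\,\frac{\kappa^2}{\epsilon^2}\right) \tag{23}$$

for every directly encoded linear solver, however fast its amplifiers are. Like the settling time in [2], this bound does not involve $N$. However, it grows as $\kappa^2/\epsilon^2$, whereas the noiseless settling time at fixed sparsity grows as $\kappa\log(1/\epsilon)$.

### C. Comparison with Quantum and Digital Computing

Let $Z\subseteq\{0,1\}^M$ be stored in binary cells $g_j(z)=GW^{z_j}$, where $W>1$ is the on/off ratio. Let $F=f$ be a Boolean function on $Z$, so that $b$ and $y$ are scalars.

The adversary bound $\operatorname{Adv}^\pm(f)$ [11] is the largest norm of a real symmetric matrix $\Gamma$, indexed by $Z$, with two properties. First, $\Gamma_{zw}=0$ whenever $f(z)=f(w)$. Second, for each $j$, keeping only the entries with $z_j\ne w_j$ leaves a matrix of norm at most 1.

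We use two known facts. The bounded-error quantum query complexity is $Q(f)=\Theta(\operatorname{Adv}^\pm(f))$ [12], [13, Theorem 1.1]. Moreover, by [13, Theorem 3.4], $\operatorname{Adv}^\pm(f)$ is the least $t$ for which there are vectors satisfying, for all $z,w\in Z$,

$$\sum_{j:\,z_j\ne w_j}\langle s_{w,j},v_{z,j}\rangle=\mathbf 1[f(z)\ne f(w)],\qquad\sum_j\|s_{w,j}\|^2\le t,\qquad\sum_j\|v_{z,j}\|^2\le t. \tag{24}$$

The vectors may be taken real, by separating real and imaginary parts.

For binary cells, with $\mu=(W-1)/\sqrt W$, we have

$$\Delta_j(z,w)=\mu(2z_j-1)\mathbf 1[z_j\ne w_j],\qquad f(z)-f(w)=(2f(z)-1)\mathbf 1[f(z)\ne f(w)].$$

Neither sign depends on $w$, so both can be absorbed into $V_{z,j}$. Eq. (7) then becomes Eq. (24), apart from the factor $\mu$. Hence $\gamma(f)=\operatorname{Adv}^\pm(f)/\mu$.

To handle a constant error, let $B$ be the block of an optimal $\Gamma$ with rows $f^{-1}(1)$ and columns $f^{-1}(0)$. We may assume that $f$ is not constant. Let $\pi$ and $\pi'$ be leading left and right unit singular vectors of $B$. If $|\tilde f-f|\le\epsilon$, then

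$$\sum_{z,w}\pi_z\pi'_wB_{zw}\big(\tilde f(z)-\tilde f(w)\big)=\|B\|\Big(\sum_z\pi_z^2\tilde f(z)-\sum_w{\pi'_w}^2\tilde f(w)\Big)\ge(1-2\epsilon)\operatorname{Adv}^\pm(f).$$

We substitute an optimal solution of Eq. (7) for $\tilde f$ on the left. By the second property of $\Gamma$ and Cauchy–Schwarz, the left side is at most

$$\mu\sum_j\Big(\sum_w{\pi'_w}^2\|S_{w,j}\|^2\Big)^{1/2}\Big(\sum_z\pi_z^2\|V_{z,j}\|^2\Big)^{1/2}\le\mu\,\gamma(\tilde f).$$

Thus $\gamma_\epsilon(f)\ge(1-2\epsilon)\gamma(f)$, and Theorem 1 gives the following.

**Theorem 3.** *For every total or partial Boolean function $f$ of binary cells with on/off ratio $W>1$, and every $0<\epsilon<1/2$,*

$$(1-2\epsilon)^2\,\mathcal E\le E^*_{sig}(\epsilon)\le\mathcal E,\qquad\text{where }\ \mathcal E=\frac{2k_BT}{\epsilon^2}\,\frac{W}{(W-1)^2}\,\operatorname{Adv}^\pm(f)^2. \tag{25}$$

*In particular, $E^*_{sig}(\epsilon)=\Theta(k_BT\,Q(f)^2/\epsilon^2)$ for fixed $W$ and $\epsilon\le1/4$.*

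Every quantum query lower bound for a Boolean function is thus an energy lower bound for linear in-memory circuits. Conversely, a circuit of low signal energy implies a quantum algorithm with few queries. For example, at fixed $W$ and $\epsilon$, the OR of $M$ bits costs $\Theta(k_BTM)$, whereas their parity costs $\Theta(k_BTM^2)$.

Theorem 2 follows the same pattern. The quantum query complexity of sparse linear systems at constant error is $\Theta(\kappa\sqrt s)$ [21], and $Ns\kappa^2$ is its square times the number of output coordinates.

We turn to digital computing. The idea is to replace thermal noise by random rounding of the conductances, in the spirit of Maurey's sampling argument [22] and of the compression of noise-stable networks [23].

Fix a clocked linear circuit with an arbitrary encoding, a datum $z$, and a finitely supported distribution for $b$. In this argument, errors and energies are also averaged over $b$. We run the circuit without noise, using substitute conductances $\hat g_1,\hat g_2,\dots$ that are chosen in turn and independently of $b$.

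Given the earlier choices, the amplitude $\hat u_r$ is a known linear form in $b$. Put $m_r=\mathbb E_b\,\hat u_r^2$. If $m_r=0$, set $k_r=\hat g_r=0$. Otherwise, round $g_rm_r/\theta$ randomly and without bias to an adjacent integer $k_r\ge0$, and set

$$\hat g_r=\theta k_r/m_r . \tag{26}$$

The output is $\hat F(k)b$. By induction on $r$, the matrix $\hat F(k)$ can be reconstructed from the integer vector $k$ without knowing $z$.

This run is the original circuit with the noise in Eq. (4) replaced by $\zeta_r=(\hat g_r-g_r)\hat u_r$. Given $b$ and the earlier choices, $\zeta_r$ has mean zero. The $\zeta_r$ are therefore uncorrelated with each other and with every function of $b$. The conditional variance of $k_r$ is at most its conditional mean, which gives $\mathbb E\zeta_r^2\le\theta g_r$.

Every signal is the same linear combination of $b$ and the noise terms in both runs. Consequently $\mathbb E\hat u_r^2\le\mathbb Eu_r^2$, and

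$$\mathbb E\|\hat F(k)b-F(z)b\|^2\le\mathbb E\|y-F(z)b\|^2,\qquad\mathbb E\sum_rk_r=\frac1\theta\sum_rg_r\mathbb E\hat u_r^2\le\frac{E_{tot}}\theta. \tag{27}$$

First, apply this to a Boolean function of binary cells, with $b=1$. Put $p_r=WGm_r/\theta$. If $p_r\ge1$, we look up the cell and sample $k_r$. Otherwise, we look it up only with probability $p_r$, and then set $k_r=1$ with probability $g_r/(WG)$. In all remaining cases we set $k_r=0$.

This produces the correct distribution of $k$ with at most $WE_{tot}/\theta$ lookups in expectation. If $\epsilon\le1/5$, thresholding $\hat F(k)$ at $1/2$ errs with probability at most $4/25$. Capping the lookups at six times the worst-case bound adds at most $1/6$, so the error probability stays below $1/3$.

Second, apply Eq. (27) to dense systems with $N\ge4$ and spectrum in $[1/2,1]$, taking $b$ to be a uniformly random coordinate vector. Let $L=\lfloor3E_{tot}/\theta\rfloor$, with $E_{tot}$ the worst-case energy. By Markov's inequality, every $A$ has a vector $k$ with

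$$\sum_rk_r\le L,\qquad\|\hat F(k)-A^{-1}\|_F^2\le3\epsilon^2N. \tag{28}$$

For an absolute constant $C_1$, at least half of the symmetric sign matrices $Y$ satisfy $\|Y\|\le C_1\sqrt N$ [24, Sec. 4.4]. These matrices have $n_0=N(N+1)/2$ free signs. By Hoeffding's inequality, a Hamming ball of radius $n_0/4$ contains at most a fraction $e^{-n_0/8}$ of all sign choices. Greedy selection therefore gives at least $e^{n_0/8}/2\ge e^{N^2/32}$ such matrices, with pairwise $\|Y-Y'\|_F^2\ge N^2/2$.

Set $A^{-1}=\frac32I+Y/(2C_1\sqrt N)$. These inverses have spectrum in $[1,2]$, and their pairwise squared distances are at least $N/(8C_1^2)$. For $\epsilon\le1/(10C_1)$, Eq. (28) forces their vectors $k$ to be distinct. Hence $L\ge1$ and

$$e^{N^2/32}\le\binom{R+L}{L}\le\big(e(1+R/L)\big)^L. \tag{29}$$

The logarithm of the right side increases with $L$. At $L=cN^2/\ln(2+R/N^2)$, with $c\le1/2$, it is at most $c(2+\log_2(1/c))N^2$. For a small absolute constant $c$, this is less than $N^2/32$, so $L$ must be larger. This proves our last result.

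**Theorem 4.** *Consider a clocked linear circuit with $R$ reads and worst-case total energy $E_{tot}$ over $\|b\|\le1$.*

*(a) If it computes a Boolean function $f$ of binary cells with error at most $1/5$, then $E_{tot}\ge\theta\operatorname{Rand}(f)/(6W)$, where $\operatorname{Rand}(f)$ is the bounded-error randomized query complexity.*

*(b) There are absolute constants $c_1,\epsilon_1>0$ with the following property. Suppose that $N\ge4$ and that the circuit solves all symmetric $N\times N$ systems with spectrum in $[1/2,1]$ and $\|b\|\le1$, with error at most $\epsilon_1$. Then, whatever the encoding,*

$$E_{tot}\ge\frac{c_1\,k_BT\,N^2}{\ln(2+R/N^2)} . \tag{30}$$

Part (b) holds even if the memory stores $A^{-1}$, a factorization, or the result of any other preprocessing.

## IV. DISCUSSION

The model treats the periphery as noiseless and free, and the conductances as exactly programmed. These assumptions favor the circuit, so they make the lower bounds conservative and the upper bounds idealized. The general circuit in Theorem 1 can be exponentially large in the number of cells, whereas the circuits in Theorem 2 use ordinary crosspoint arrays.

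At room temperature, $\theta\approx8\times10^{-21}$ J. Thermal noise therefore limits the computing time only at low power or large $\kappa/\epsilon$, and our bounds do not contradict the simulations in [2].

Three restrictions in the theorems are necessary.

First, Theorems 1 and 3 require linearity. A periphery with comparators can read $M$ bits separately and compute their parity with energy $O(\theta M\log(M/\epsilon))$ at fixed $W$.

Second, Theorem 2(b) requires a charge for reads. A read with $u_r=0$ dissipates nothing, yet the variance of its result depends on the conductance. Enough such reads reveal the matrix.

Third, Theorem 2(a) requires a restriction on the encoding. Store $z$ in binary cells using a Hadamard code, in which distinct words differ in exactly $M/2$ places. Writing $z_j$ for the bits of the codeword, Eq. (7) is solved by

$$V_{z,j}=\frac{2z_j-1}{\sqrt M}\begin{pmatrix}F(z)\\I\end{pmatrix},\qquad S_{w,j}=\frac{2}{\mu\sqrt M}\begin{pmatrix}I&-F(w)\end{pmatrix}.$$

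For any finite family of $N\times N$ matrices of bounded norm, this gives $\gamma^2=O(N/\mu^2)$. Applied to a fine net of inverses at fixed $\kappa$ and $W$, it lowers the signal energy from order $\theta N^2/\epsilon^2$ to order $\theta N/\epsilon^2$, at the price of an exponentially large memory.

We have proved Theorem 4 only for clocked linear circuits. Whether a similar bound holds for the net heat of all continuous-time linear circuits remains open.

## V. CONCLUSION

We have determined the high-accuracy energy cost of linear in-memory computing under thermal noise, with its exact constant, for every task on a finite set of memory contents. For Boolean functions of binary cells, the cost is proportional to the square of the quantum adversary bound. For directly encoded PD linear systems, the optimal signal energy is $\Theta(k_BTNs\kappa^2/\epsilon^2)$ in the parameter range of Theorem 2. The idealized crosspoint feedback circuit with an averaged output attains this order, so no redesign of its linear periphery can improve its worst-case scaling.
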